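# Two Thresholds for Semi-Supervised Interpolation in the Anticausal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing and Schölkopf showed that exact knowledge of the distribution of an effect lowers the loss of interpolating its cause. We ask how many unlabelled effects are needed for such a gain, and whether more of them yield a larger one. We answer both questions when the log-density of the cause and the log-slope of the mechanism are independent Brownian motions. With $n\ge1$ labelled pairs and $m$ unlabelled effects, the Bayes risk has order $1/(n^3+n\sqrt m)$. It falls in two separate stages. Unlabelled effects are asymptotically useless for $m\ll n^2$. Throughout $n^2\ll m\ll n^4$ they reduce the risk by one explicit factor, and a spline version of the Janzing–Schölkopf rule is optimal. Beyond $n^4$ they improve the rate, and in the limit they determine the mechanism without any label. Unlabelled causes never help to predict the effect.

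**Keywords:** semi-supervised learning, anticausal learning, Bayes risk, quadratic variation, conformal invariance

## 1. Introduction

Semi-supervised learning (SSL) supplements labelled examples with inputs whose labels are unknown. Such inputs carry information only about the input distribution, so their value depends on how that distribution is tied to the function being learned. Schölkopf et al. (2012) related this tie to causality. If nature chooses the distribution of a cause independently of the mechanism, unlabelled causes should be useless, whereas unlabelled effects may help.

Increasing bijections of $[0,1]$, the setting of Daniusis et al. (2010), allow this idea to be made precise. Janzing et al. (2015) proposed predicting the cause by the distribution function $F$ of the effect, which is exact when the cause is uniform. Janzing and Schölkopf (2015), henceforth JS, interpolate in the mixed coordinate $(1-s)x+sF(x)$ and also study an additive variant. Under orthogonality postulates they prove that some $s>0$ lowers the total loss in an infinite prediction game. Their learner knows $F$ exactly, and they compare it with a baseline rather than with the best possible method.

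We consider the following **problem**: *A cause density and an increasing mechanism are drawn independently. Given $n$ cause–effect pairs and $m$ further effects, how well can any method predict the cause of a new effect?*

We take the log-density and the log-slope to be Brownian motions with variance rates $a$ and $b$. This is a Bayesian model of the kind mentioned in footnote 3 of JS. The answer has three regimes.

| Unlabelled effects | Optimal risk divided by optimal supervised risk | Information used |
|---|---|---|
| $m\ll n^2$ | tends to $1$ | labels only |
| $n^2\ll m\ll n^4$ | tends to $a/(a+b)$ | height of the effect density |
| $m\gg n^4$ | of order $n^2/\sqrt m$ | roughness of the effect density |

The dependence found by JS thus accounts for the entire gain over a range of sample sizes of relative width $n^2$. After that, a second dependence takes over.

Wu et al. (2024) compare the two causal directions in parametric models, where unlabelled effects are as valuable as labelled pairs up to constants. Göpfert et al. (2019) study when unlabelled data can improve learning rates. Țifrea et al. (2023) show that, for two Gaussians, SSL cannot improve on both the supervised and the unsupervised rate. To our knowledge, neither the two thresholds nor the optimality of the JS coordinate has been established before.

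Several ingredients are known. Quadratic variations recover the deformation of a directly observed Gaussian process (Perrin, 1999; Anderes and Chatterjee, 2009). Differences of counts estimate the quadratic variation of a latent intensity (Kimura and Yoshida, 2016; Stoltenberg et al., 2022). Our rate for $n=0$ parallels that for volatility estimation under additive noise (Gloter and Jacod, 2001). The main new step is the lower bound, which shows that the plateau cannot be improved. It applies the van Trees argument (Gill and Levit, 1995) to a perturbation that preserves every label exactly and the effect density approximately.

Section 2 gives the model and the theorems. Section 3 treats supervised baselines, and Section 4 constructs two SSL methods. Section 5 proves that they are optimal.

## 2. Independent Brownian Priors for Cause and Mechanism

**Definition 1 (the model)** *Let $A,B$ be independent Brownian motions started at $0$, with known variance rates $a,b>0$. Put*
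$$t(c)=\int_0^c e^{B},\qquad T=t(1),\qquad N=\int_0^1e^{A}.$$
*The cause density and the mechanism on $[0,1]$ are $p_C=e^A/N$ and $g=t/T$. Given $(A,B)$, the causes $C_0,C_1,\dots$ are i.i.d. with density $p_C$, and the effects are $X_i=g(C_i)$.*

Write $f=g^{-1}$, $Z=A-B$ and $\sigma^2=a+b$, and let $c(t)$ be the inverse of $t(c)$. The rescaled effects $t_i=TX_i$ have density
$$q(t)=e^{Z(c(t))}/N\quad\text{on }[0,T]. \tag{1}$$
The variable $\Lambda=\exp(2\sup_{[0,1]}(|A|+|B|))$ has all moments. The quantities $T,p_C,g',q$, and $c'$ on $[0,T]$, lie in $[1/\Lambda,\Lambda]$.

Throughout, $\nu=n+1$, and $K$ denotes a constant independent of $n,m$ that may change from line to line. The symbol $\asymp$ means equality up to factors depending only on $a,b$.

### 2.1 What the Two Marginals Reveal

The first observation is the usual Bayesian form of the independence postulate.

**Lemma 1 (unlabelled causes are useless)** *The conditional law of $X_0$ given $C_0$ and $n$ labelled pairs is unchanged by observing further causes or $p_C$.*

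**Proof** The mechanism is independent of $(A,C_0,C_1,\dots)$. In each case its posterior is its prior conditioned on $g(C_i)=X_i$ for $1\le i\le n$. ∎

The other direction is at the opposite extreme. Move from $0$ to $x$, and record the value of $\log p_X$ whenever it differs by $\delta$ from the previous record, starting from its value at $0$. Let $\mathcal N_\delta(x)$ count these records.

**Lemma 2 (the effect density determines the mechanism)** *Almost surely, along $\delta=2^{-j}$, we have $\delta^2\mathcal N_\delta(x)\to\sigma^2f(x)$ for all $x$.*

**Proof** By (1), $\log p_X=Z\circ f+\text{const}$. Hence $\mathcal N_\delta(x)$ counts the records of $Z$ on $[0,f(x)]$. The times between them are i.i.d. with mean $\delta^2/\sigma^2$ and variance $O(\delta^4)$. Chebyshev's inequality and Borel–Cantelli give convergence for rational values of $f(x)$. Monotonicity gives the rest. ∎

### 2.2 Finitely Many Unlabelled Effects

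The anticausal learner observes $(X_i,C_i)_{1\le i\le n}$, the effects $X_{n+1},\dots,X_{n+m}$, and $X_0$. Let $x^-<X_0<x^+$ be the neighbouring labelled effects, counting $0$ and $1$ as labelled. Define
$$R(n,m)=\inf_{\hat C}\mathbb E(\hat C-C_0)^2,$$
$$R^w(n,m)=\inf_{\hat C}\mathbb E\Big[\Big(\frac1{X_0-x^-}+\frac1{x^+-X_0}\Big)(\hat C-C_0)^2\Big].$$
The second risk uses the modified squared loss of JS. By convexity, randomized predictors do not lower either infimum.

**Theorem 1 (optimal rates)** *For all integers $n,m\ge0$,*
$$R(n,m)\asymp\frac1{\nu(\nu^2+\sqrt m)},\qquad R^w(n,m)\asymp\frac1{\nu^2+\sqrt m}.$$

For example, $n$ labels alone and $n^6$ unlabelled effects alone each give risk of order $n^{-3}$. Together they give $n^{-4}$.

To state the exact constants, define for a discrete set $\Pi\subset\mathbb R\setminus\{0\}$
$$Q(\phi)=2\phi(0)-\int(\phi'')^2,\qquad V(\Pi)=\sup\{Q(\phi):\phi\in C_c^\infty,\ \phi|_\Pi=0\}.$$
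Let $\kappa=\mathbb EV(\Pi)$ for a Poisson process $\Pi$ of intensity one, and put
$$\mu=\kappa\,\mathbb E\int_0^1p_C(c)^{-2}\,dc .$$
Lemma 4 shows that $0<\mu<\infty$.

**Theorem 2 (two thresholds and a plateau)** *As $n\to\infty$ with $m=m(n)$,*
$$n^3R(n,m)\longrightarrow
\begin{cases}
b\,\mu&\text{if }m/n^2\to0,\\[2pt]
\dfrac{ab}{a+b}\,\mu&\text{if }m/n^2\to\infty\text{ and }m/n^4\to0,\\[6pt]
0&\text{if }m/n^4\to\infty.
\end{cases}$$

In the game of JS, labels are predicted and revealed one at a time, and the modified losses are added. Predictions do not affect later data, so each round can be optimized separately. Summing Theorem 1 over $n$ gives the following.

**Corollary 1 (total loss)** *With a fixed pool of $m$ unlabelled effects, the smallest expected total loss is $\asymp(1+m)^{-1/4}$.*

By comparison, the additive rule of JS has total loss $\operatorname{Var}(f'-sp_X)$ even when $p_X$ is known (their Theorem 2). This vanishes only if $sp_C+(1-s)g'\equiv1$, which has probability zero here.

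## 3. Supervised Baselines

Let $\hat C_{\rm lin}$ be the prediction by linear interpolation.

**Lemma 3 (linear interpolation)** *We have $\|\hat C_{\rm lin}-C_0\|_4^2\le K\nu^{-3}$, and the expected modified loss is at most $K\nu^{-2}$.*

**Proof** Let $\Delta$ be the length of the gap between labelled causes that contains $C_0$, and let $\omega$ be the oscillation of $B$ on it. Since $\mathbb P(\Delta>2u\mid A,B)\le2e^{-nu/\Lambda}$, we have $\|\Delta\|_p\le K_p/\nu$ for every $p$. As $B$ is independent of the causes, $\|\omega\|_p\le K_p\nu^{-1/2}$.

The distance $d$ from $X_0$ to the nearest labelled effect is at most $\Lambda\Delta$. The slope $f'$ oscillates by at most $\Lambda\omega$ on $[x^-,x^+]$, so the error is at most $\Lambda\omega d$. The weight in the modified loss is at most $2/d$. Both claims follow from Hölder's inequality. ∎

For exact constants we need cubic splines, whose relation to integrated Brownian motion is classical (Wahba, 1990). Write $\Pi=\{\dots<u_{-1}<u_1<\dots\}$ with $u_{-1}<0<u_1$. Let $\sum_j\alpha_j(u)y_j$ be the value at $0$ of the natural cubic spline through $(u_j,y_j)$, $0<|j|\le k$. The weights are continuous in $u$, invariant under rescaling $u$, and satisfy
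$$\sum_j\alpha_j(u)=1,\qquad\sum_j\alpha_j(u)u_j=0. \tag{2}$$
Let $V_k(\Pi)$ be the variance of $\sum_j\alpha_j(u)\int_0^{u_j}W$ for a standard two-sided Brownian motion $W$.

**Lemma 4 (spline variance)** *For a Poisson process of intensity one, $\mathbb EV_k(\Pi)\to\kappa$, and $0<\kappa\le4/15$.*

The proof is in Appendix A.

## 4. Two Ways of Using Unlabelled Effects

### 4.1 SSL Using the Height of the Density

We use the mixed coordinate of JS with two changes. Both summands are normalized locally, and the interpolation is by splines.

**Definition 2 (mixed interpolation)** *Let $(x_j,c_j)$, $0<|j|\le k$, be the $k$ nearest labelled pairs on each side of $X_0$, in increasing order. Let $F_m$ be the empirical distribution function of the unlabelled effects. Set*
$$\tilde x_j=(1-s)\frac{x_j-X_0}{x_k-x_{-k}}+s\frac{F_m(x_j)-F_m(X_0)}{F_m(x_k)-F_m(x_{-k})},$$
*omitting the second term if $s=0$. Predict $\sum_j\alpha_j(\tilde x)c_j$. If this is undefined or differs from $\hat C_{\rm lin}$ by more than $Mn^{-3/2}$, predict $\hat C_{\rm lin}$ instead.*

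**Lemma 5 (risk of mixed interpolation)** *Fix $s\in[0,1]$ and put $w_s=(1-s)^2b+s^2a$. Suppose that $s=0$ or $m/n^2\to\infty$. For suitable fixed $k$ and $M$, the upper limit of $n^3$ times the risk exceeds $w_s\mu$ by an arbitrarily small amount at most.*

**Proof** Put $W=(1-s)B+sA$, a Brownian motion with variance rate $w_s$.

Given $(A,B,C_0)$, the vector $(np_C(C_0)(c_j-C_0))_j$ converges in total variation to the corresponding points of a unit Poisson process $\Pi$. For fixed $c$, the process $\sqrt n\,(W(c+\cdot/n)-W(c))$ is Brownian. On compact sets it is eventually independent of the increments of $(A,B)$ outside any fixed neighbourhood of $c$, so it is asymptotically independent of $(A,B)$. The design, the rescaled process and $(A,B,C_0)$ therefore converge jointly to independent limits. Likewise, $A$ and $B$ oscillate by $O_P(n^{-1/2})$ on $[c_{-k},c_k]$.

If $s>0$, the second fraction in $\tilde x_j$ is, up to sign, a binomial proportion based on order $m/n$ points. Replacing $F_m$ by $F$ changes it by $O_P(\sqrt{n/m})=o_P(n^{-1/2})$.

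Let $\Delta=c_k-c_{-k}$, $y_j=(c_j-C_0)/\Delta$ and $\tilde W=W-W(C_0)$. Let $\bar W$ be the average of $\tilde W$ on $[c_{-k},c_k]$. Expanding $e^A$ and $e^B$ to first order gives
$$\tilde x_j=(1-\bar W)y_j+\frac1\Delta\int_{C_0}^{c_j}\tilde W+o_P(n^{-1/2}).$$
By (2), the rescaled error of the spline is
$$e_n=n^{3/2}\Delta\sum_j\alpha_j(\tilde x)y_j=-n^{3/2}\sum_j\alpha_j(y)\int_{C_0}^{c_j}\tilde W+o_P(1).$$
It converges in law to a centred mixed normal variable with conditional variance $w_s\,p_C(C_0)^{-3}V_k(\Pi)$. This limit has second moment $w_s\,\mathbb EV_k\cdot\mathbb E\int p_C^{-2}$.

Let $l_n=n^{3/2}(\hat C_{\rm lin}-C_0)$, and set $e_n=\infty$ when the spline is undefined. The rescaled squared error of the final prediction is at most
$$\min(e_n^2,4M^2)+4l_n^2\,\mathbf 1\{|l_n|>M\text{ or }|e_n-l_n|>M\}.$$
By Lemma 3, $l_n^2$ is uniformly integrable. Let $n$, then $M$, then $k$ tend to infinity, and apply Lemma 4. ∎

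The best weight is $s=b/(a+b)$, for which $w_s=ab/(a+b)$. It is the fraction of the roughness of $\log p_X$ that is due to the mechanism.

### 4.2 SSL Using the Roughness of the Density

We now turn Lemma 2 into an estimator. The bandwidth is randomized because the normalizing constant $T$ depends on the whole path, and randomization lets us separate it from the local estimates.

**Definition 3 (roughness estimator)** *Let $h=m^{-1/2}$, and draw $H$ with density $1/H$ on $[h,eh]$. For each bin $[jH,(j+1)H)\subset[0,1]$, let $m_j^-$ and $m_j^+$ count the unlabelled effects in its two halves, and let $m_j$ be their sum. Put*
$$\hat D_j=\frac{(m_j^+-m_j^-)^2-m_j}{m_j(m_j-1)},\qquad \hat f(x)=\frac{12}{\sigma^2}\sum_{(j+1)H\le x}\hat D_j,$$
*with $\hat D_j=0$ if $m_j<2$.*

**Lemma 6 (increments of the estimator)** *Fix $0\le t<t'$ and let $d=t'-t$. Define*
$$\mathcal E(t,t')=\mathbf 1\{t'\le T\}\,\mathbb E\Big[\big(\hat f(t'/T)-\hat f(t/T)-c(t')+c(t)\big)^2\,\Big|\,A,B\Big].$$
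*Then $\|\mathcal E(t,t')\|_2\le Kh(d+h)(1+d)$.*

The proof is in Appendix B. Since the error accumulates with distance, we restart the estimator at each label.

**Lemma 7 (risk beyond the second threshold)** *If $m\ge\nu^4$, then $R(n,m)\le Kh/\nu$ and $R^w(n,m)\le Kh$.*

**Proof** Use $\hat C^-=f(x^-)+\hat f(X_0)-\hat f(x^-)$. Given $(A,B)$, the pair $(t,t')=(Tx^-,TX_0)$ is independent of $\hat f$. On $0<t<t'<T$ it has density
$$n\,q(t)q(t')\Big(1-\int_t^{t'}q\Big)^{n-1}.$$
On $t=0$, the variable $t'$ has density $q(t')(1-\int_0^{t'}q)^n$. Since $1/\Lambda\le q\le\Lambda$ and $t'\le\Lambda$, these densities are bounded by a fixed power of $\Lambda$ times
$$K\nu(1+\nu d)^{-5}(1+t')^{-2}\qquad\text{and}\qquad K(1+\nu t')^{-5},$$
respectively. Apply Cauchy–Schwarz and Lemma 6, and integrate. Using $X_0-x^-+h\ge(d+h)/\Lambda$ for the second bound, we obtain
$$\mathbb E(\hat C^--C_0)^2\le Kh(\nu^{-1}+h),\qquad \mathbb E\frac{(\hat C^--C_0)^2}{X_0-x^-+h}\le Kh. \tag{3}$$
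The first claim follows because $h\le\nu^{-2}$.

The model is invariant under $(c,x)\mapsto(1-c,1-x)$, so the mirror image $\hat C^+$ of $\hat C^-$ satisfies the mirrored bounds. Let $d_0$ be the distance from $X_0$ to the nearest labelled effect. If $d_0<h$, use linear interpolation, whose modified loss is then at most $2\Lambda^2h$. Otherwise use $\hat C^-$ or $\hat C^+$, according to which neighbour is nearer. The weight is then at most $4/(d_0+h)$, and (3) applies. ∎

## 5. No Method Does Better

### 5.1 The Prior in the Coordinates of the Effect

Put $\rho=\sqrt{b/a}$ and define a complex process by
$$\zeta(t(c))=\exp\big((B(c)+i\rho A(c))/2\big).$$
Independence of cause and mechanism makes the exponent a planar Brownian motion. Lévy's conformal invariance theorem says that its exponential is a planar Brownian motion run with clock $\int|\zeta|^2dc=t(c)$ (Revuz and Yor, 1999, Section V.2). Thus $\zeta$ is a planar Brownian motion started at $1$, with variance rate $b/4$ in each coordinate.

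With the continuous branch of the logarithm,
$$c(t)=\int_0^t|\zeta|^{-2},\qquad q(t)=\frac{e^{\ell(\log\zeta(t))}}N,\qquad \ell(y)=\frac2\rho\operatorname{Im}y-2\operatorname{Re}y.$$
Note that $\ell(1+i\rho)=0$. Moving $\log\zeta$ in the direction $1+i\rho$ therefore changes the mechanism while leaving the unnormalized effect density fixed. This motion is too rough to be admissible for Wiener measure, so we approximate it on a grid. A finer grid costs more under the prior, and a coarser one is easier to detect from the sample. Balancing the two costs gives the threshold $n^4$.

### 5.2 A Perturbation That Preserves All Labels

Fix $t_0>0$ and a predictor $\hat C$, which we may assume takes values in $[0,1]$. Write
$$\mathbb E_0[\,\cdot\,]=\mathbb E[\mathbf 1\{t_0<T\}\,q(t_0)\,\cdot\,],$$
where the test effect is placed at $t_0/T$. The risk of $\hat C$ is $\int_0^\infty r(t_0)\,dt_0$, with $r(t_0)=\mathbb E_0(\hat C-c(t_0))^2$.

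Fix $L\ge2$. From now on, constants may depend on $t_0$ and $L$, and $n$ is large in terms of both.

**The window.** Let $t_\pm=t_0\pm L/n$ and $G=|\zeta(t_-)|^2$. Write
$$z(u)=\frac{\zeta(t_0+u/n)}{\zeta(t_-)}=1+\varepsilon\beta(u),\qquad\varepsilon^2=\frac b{4nG}.$$
Here $\beta$ is a standard planar Brownian motion started at time $-L$, independent of the past of $\zeta$ up to $t_-$. Let $\|\cdot\|$ denote the supremum norm on $[-L,L]$. Let $\bar z$ be the piecewise linear interpolant of $z$ on $k$ equal cells of that interval. We use two choices of direction and grid:
$$\text{(I)}\quad\gamma=1,\ k=1;\qquad\qquad\text{(II)}\quad\gamma=1+i\rho,\ k=\lfloor\sqrt m/n\rfloor+1.$$

For a real function $\psi$ vanishing at $\pm L$, let $v_\psi=-\gamma\psi\bar z/2$, regarded as a perturbation of $z$. The derivative of $|z|^{-2}$ along it is $\psi\vartheta$, where
$$\vartheta=\operatorname{Re}(\gamma\bar z/z)\,|z|^{-2}=1+O(\|z-1\|).$$
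Choose $r_0\le1/4$, independent of $k$, so that $\vartheta\ge1/2$ whenever $\|z-1\|\le2r_0$.

Define the past event
$$\mathcal G_n=\{c(t_-)\le1-1/L,\ \ |\log\zeta|\le L\text{ on }[0,t_-]\}.$$
Put $\chi=\mathbf 1_{\mathcal G_n}\chi_0(\|z-1\|)$, where $\chi_0$ is Lipschitz with values in $[0,1]$, equals $1$ near zero, and vanishes beyond $r_0$. On $\mathcal G_n\cap\{\|z-1\|<2r_0\}$ we have
$$t_+<T,\qquad 1/K\le G\le K,\qquad q\le K\text{ on }[t_-,t_+]. \tag{4}$$
The last bound uses $N\ge\int_0^{t_0/2}e^{\ell(\log\zeta)}\ge1/K$.

**The shape.** Let $\Pi=\{n(t_i-t_0):1\le i\le n\}\cap(-L,L)$. Let $\phi=\phi_\Pi$ maximize $Q$ among $C^3$ functions that vanish on $\Pi$ and outside $(-L,L)$ and have an $L$-Lipschitz third derivative. This class is compact and convex, and $Q$ is strictly concave on it. The maximizer is therefore unique and measurable in $\Pi$.

If $\Pi$ is empty, or two points of $\Pi\cup\{\pm L\}$ are closer than $L^{-2}$, set $\phi=0$ and let the perturbation be zero. Thus only configurations with at most $2L^3$ points matter.

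**The correction.** For each gap $J$ of $\Pi\cup\{\pm L\}$, rescale a fixed smooth bump to obtain $\eta_J\ge0$, supported in $J$ and of integral one. Define
$$\lambda_J=\frac{\int_J\phi'\vartheta}{\int_J\eta_J\vartheta},\qquad\psi=\phi'-\sum_J\lambda_J\eta_J,\qquad v=\chi v_\psi .$$
The $\lambda_J$ are Lipschitz in $z$ on $\|z-1\|\le2r_0$, uniformly in $k$ and $\Pi$. They vanish at $z\equiv1$ because $\int_J\phi'=0$.

By construction, $\int_J\psi\vartheta=0$ on every gap. Writing $\partial_v$ for the derivative along $v$, we get
$$\partial_vc(t_i)=0\quad(1\le i\le n),\qquad\partial_vc(t_+)=\partial_vT=0, \tag{5}$$
$$\partial_vc(t_0)=\frac\chi{nG}\big(\phi(0)+O(\|z-1\|)\big). \tag{6}$$

For fixed $\Pi$, the field $v$ takes values in a fixed finite-dimensional space $\mathcal H$. It is spanned by the products of $\phi'$ or $\eta_J$ with complex piecewise linear functions on the grid. Define
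$$\delta(v)=\frac1\varepsilon\int\langle v',d\beta\rangle-\operatorname{div}v,\qquad S=\delta(v)-\sum_{i=0}^{n+m}\partial_v\log q(t_i).$$
The integral is defined by expansion in a basis of $\mathcal H$, and the divergence is taken along $\mathcal H$ with respect to $z$.

**Lemma 8 (size of the score)** *We have $S=S_0+S_1$, where*
$$S_0=-\frac\chi{2\varepsilon}\int\phi''\langle\gamma,d\beta\rangle,\qquad
\mathbb E_0S_1^2\le\begin{cases}K(1+m/n)&\text{in case (I)},\\ K(1+\sqrt m/n)&\text{in case (II)}.\end{cases}$$

The proof is in Appendix C.

**Lemma 9 (integration by parts)** *For every predictor,*
$$\mathbb E_0[(c(t_0)-\hat C)\,G^{-2}S]=\mathbb E_0[G^{-2}\partial_vc(t_0)]. \tag{7}$$

**Proof** The measure defining $\mathbb E_0$ has density $\prod_{i=0}^{n+m}q(t_i)\mathbf 1\{t_i<T\}$ with respect to Wiener measure and $dt_1\cdots dt_{n+m}$. Fix all $t_i$ and the past. Under Wiener measure, $\beta$ is the sum of its Gaussian component in $\mathcal H$ and an independent remainder. Fix the remainder too. This fixes $\zeta$ outside the window.

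Let $\pi$ be the Gaussian density on $\mathcal H$ multiplied by $\prod_iq(t_i)$. The field $v$ is Lipschitz and compactly supported. Near its support, $z$ stays in a disc avoiding $0$, so the branch of $\log\zeta$ after the window does not change. Hence $T,N,\pi$ and each $c(t)$ are continuously differentiable there. By the definition of $S$, we have $\operatorname{div}(\pi v)=-S\pi$.

Let $\mathbf c=(c(t_1),\dots,c(t_n),c(t_+))$. For smooth $\Psi$ and $Y\in\{1,c(t_0)\}$, the divergence theorem and (5) give
$$\int_{\mathcal H}\Psi(\mathbf c)\,(\partial_vY-YS)\,\pi=0.$$
A finite signed measure that annihilates smooth functions is zero, so this identity holds for all bounded Borel $\Psi$.

The vector $\mathbf c$ determines $T$, and hence all the data and the indicator $I=\prod_i\mathbf 1\{t_i<T\}$. Apply the identity with $(Y,\Psi)=(c(t_0),I)$ and with $(1,\hat CI)$. Subtract, multiply by $G^{-2}$, and integrate over the fixed variables. Lemma 8 and (4) justify the integration. ∎

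### 5.3 Proof of Theorems 1 and 2

The upper bounds follow from Lemmas 3, 5 and 7. For the lower bounds we first evaluate the terms in (7).

Let $\mathcal G=\lim_n\mathcal G_n$ and $G_0=|\zeta(t_0)|^2$. Given $\zeta$, let $\Pi^*$ be a Poisson process of intensity $q(t_0)$, and let $\phi^*$ be the shape assigned to $\Pi^*\cap(-L,L)$. We claim that
$$n\,\mathbb E_0[G^{-2}\partial_vc(t_0)]\to U_1:=\mathbb E_0[\mathbf 1_{\mathcal G}G_0^{-3}\phi^*(0)], \tag{8}$$
$$\frac b{n|\gamma|^2}\,\mathbb E_0[G^{-4}S_0^2]\to U_2:=\mathbb E_0\Big[\mathbf 1_{\mathcal G}G_0^{-3}\int(\phi^{*\prime\prime})^2\Big]. \tag{9}$$

Given $\zeta$, the density of an ordered $j$-point configuration $\Pi=\{u_1,\dots,u_j\}$ is
$$\frac{n!}{(n-j)!\,n^j}\prod_{i=1}^jq(t_0+u_i/n)\,\Big(1-\int_{t_-}^{t_+}q\Big)^{n-j}. \tag{10}$$
It is at most $K^j$ where (4) holds, and it tends to $q(t_0)^je^{-2Lq(t_0)}$. Also $\chi\to\mathbf 1_{\mathcal G}$ almost surely. Thus (6) and dominated convergence give (8).

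For a fixed configuration, $\int\phi''\langle\gamma,d\beta\rangle$ is centred normal with variance $|\gamma|^2\int(\phi'')^2$. It is eventually independent of the increments of $\zeta$ outside any fixed neighbourhood of $t_0$, and so is asymptotically independent of $\zeta$. Dominated convergence over configurations gives (9).

**The constants.** Use case (I) if $m=o(n^2)$, and case (II) in the middle regime. In both situations Lemma 8 gives $\mathbb E_0S_1^2=o(n)$. Put $w=b/|\gamma|^2$, which equals $b$ in case (I) and $ab/(a+b)$ in case (II). Expand
$$0\le\mathbb E_0\big(c(t_0)-\hat C-wn^{-2}G^{-2}S\big)^2$$
and use (7)–(9). For any sequence of predictors,
$$\liminf_n n^3r(t_0)\ge w(2U_1-U_2)=w\,\mathbb E_0[\mathbf 1_{\mathcal G}G_0^{-3}Q(\phi^*)].$$

Now let $L\to\infty$. The event $\mathcal G$ increases to $\{t_0<T\}$. Given $\zeta$, the excluded configurations have probability $O(1/L)$, and every fixed function in the definition of $V(\Pi^*)$ is eventually admissible. Hence $0\le Q(\phi^*)\to V(\Pi^*)$ in probability.

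Scaling gives $\mathbb E[V(\Pi^*)\mid\zeta]=\kappa q(t_0)^{-3}$, and $G_0q(t_0)=p_C(c(t_0))$. Fatou's lemma, first in $L$ and then in the integral over $t_0$, yields
$$\liminf_n n^3R(n,m)\ge w\kappa\,\mathbb E\int_0^Tp_C(c(t))^{-3}q(t)\,dt=w\mu .$$
This proves Theorem 2.

**The rates.** Use case (II) with an arbitrary sequence $m=m(n)$. For every $t_0>0$ we have $\mathbb P(T>t_0)>0$, so the preceding argument gives $U_1>0$ for some $L$. Lemma 8 and (9) give $\mathbb E_0[G^{-4}S^2]\le K(n+\sqrt m/n)$. Since $S=0$ when $\Pi$ is empty, Cauchy–Schwarz in (7) gives, for large $n$,
$$\mathbb E_0[\mathbf 1\{\Pi\ne\emptyset\}(\hat C-c(t_0))^2]\ge\frac1{Kn(n^2+\sqrt m)}.$$
When $\Pi\ne\emptyset$, a labelled effect lies within $L/(nT)\le L/(nt_0)$ of $X_0$. The weight in the modified loss is then at least $nt_0/L$.

By Fatou's lemma in $t_0$, both $n(n^2+\sqrt m)R$ and $(n^2+\sqrt m)R^w$ have positive lower limits. This holds for every sequence $m(n)$, so the bounds are uniform in $m$ for all $n$ beyond some $n_0$. For smaller $n$, use $R^w(n,m)\ge R(n,m)\ge R(n_0,m)$. This proves Theorem 1. ∎

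## 6. Conclusions

In the Brownian model the effect density informs the learner in two ways. Its height is correlated with the slope of $f$, as JS observed. This becomes usable at $n^2$ unlabelled points and removes the fraction $b/(a+b)$ of the risk. Its roughness determines that slope, but brings no further first-order gain until the sample has order $n^4$.

Exact recovery uses more than independence: the roughness must have a known profile along the axis of the cause. An improved rate needs less. If $a$ and $b$ are unknown positive Lipschitz functions of $c$, the count in Lemma 2 recovers $\int_0^{f(x)}(a+b)$. Linear interpolation in this coordinate has error $O(\Delta^2)$ on a gap of length $\Delta$, so knowing $p_X$ still gives risk $O(n^{-4})$.

We have not determined the shapes of the two transitions or the leading constant beyond the second. Other degrees of smoothness and noisy mechanisms also remain open.

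## Appendix A. Proof of Lemma 4

By (2), the functional $e(\phi)=\phi(0)-\sum_j\alpha_j\phi(u_j)$ annihilates affine functions. It therefore equals $\int\mathcal K\phi''$ for a compactly supported kernel $\mathcal K$, and
$$V_k=\int\mathcal K^2=\sup_\phi\Big(2e(\phi)-\int(\phi'')^2\Big).$$
Subtracting from $\phi$ its interpolating natural spline preserves $e(\phi)$ and does not increase $\int(\phi'')^2$. Thus $V_k$ is the maximum of $Q$ over functions with $\phi''\in L^2$ that vanish at the $2k$ knots. In particular, $V_k$ decreases in $k$, and $V_k\ge V>0$.

With $l=-u_{-1}$ and $r=u_1$, direct integration gives $V_1=l^2r^2/(3(l+r))$. For independent standard exponential $l,r$, its mean is $4/15$. By dominated convergence it remains to show that $\lim V_k\le V$ almost surely.

The maximizers $\phi_k$ vanish at $u_{\pm1}$ and satisfy $\int(\phi_k'')^2=V_k\le V_1$. A subsequence converges locally uniformly, with second derivatives converging weakly in $L^2$. The limit $\phi$ vanishes on $\Pi$ and satisfies $Q(\phi)\ge\lim V_k$.

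Almost surely there are arbitrarily distant gaps of length between $1$ and $2$ on both sides of the origin. On such a gap $J$, Rolle's theorem bounds $|\phi|$ and $|\phi'|$ by $K\|\phi''\|_{L^2(J)}$, which tends to zero with distance. Cutting $\phi$ off smoothly across two such gaps therefore changes $Q$ arbitrarily little. Finally, mollify and restore the finitely many affected zeros with small bumps. This gives $Q(\phi)\le V$. ∎

## Appendix B. Proof of Lemma 6

**One bin.** Fix a deterministic width $\theta>0$ on the $t$-axis. The times $\tau_j=c(j\theta)$ are stopping times for the filtration $\mathcal F$ of $(A,B)$. Let $D_j$ be the mass of the right half of $[j\theta,(j+1)\theta]$ minus that of its left half, divided by the total. Masses are taken with respect to $e^{Z(c(t))}dt$.

Put $\theta_j=\theta e^{-B(\tau_j)}$ and
$$\omega_j=\sup_{0\le u\le2\theta_j}\big(|A(\tau_j+u)-A(\tau_j)|+|B(\tau_j+u)-B(\tau_j)|\big),$$
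$$\tilde D_j=\frac1{\theta_j}\int_0^{\theta_j}\operatorname{sgn}(u-\theta_j/2)\,Z(\tau_j+u)\,du .$$
Given $\mathcal F_{\tau_j}$, the $L^p$ norm of $\omega_j$ is at most $K_p\sqrt{\theta_j}$. The variable $\tilde D_j$ is conditionally centred normal with variance
$$\frac{\sigma^2}{\theta_j^2}\int_0^{\theta_j}\min(u,\theta_j-u)^2du=\frac{\sigma^2\theta_j}{12}.$$

If $\omega_j\le1/2$, then $\tau_{j+1}\le\tau_j+2\theta_j$, and $dt/\theta=(1+O(\omega_j))\,du/\theta_j$ on the bin. Its midpoint and endpoint therefore lie at $u=\theta_j(1/2+O(\omega_j))$ and $u=\theta_j(1+O(\omega_j))$. Expand $e^{Z-Z(\tau_j)}$ in $D_j$. The constant term in the numerator cancels because the halves have equal $t$-length, and we obtain $D_j=\tilde D_j+O(\omega_j^2)$.

The same estimate holds for $\omega_j>1/2$, since $|D_j|\le1$ and $|\tilde D_j|\le\omega_j$. Consequently
$$|D_j|\le K\omega_j,\qquad|D_j^2-\tilde D_j^2|\le K\omega_j^3 .$$
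For $\theta_j\le1/2$, the same two cases give
$$|\min(\tau_{j+1}-\tau_j,1)-\theta_j|\le K(\theta_j\omega_j+\omega_j^3).$$

Define the bounded, $\mathcal F_{\tau_{j+1}}$-measurable variable
$$\xi_j=\mathbf 1\{\tau_j<1\}\Big(\frac{12}{\sigma^2}D_j^2-\min(\tau_{j+1}-\tau_j,1)\Big).$$
Given $\mathcal F_{\tau_j}$, its mean is $O(\theta_j^{3/2})$ and its $L^p$ norm is $O(\theta_j)$. For $\theta_j>1/2$ these bounds follow from boundedness. Since $\theta_j\le\Lambda\theta$ on $\{\tau_j<1\}$,
$$\|\xi_j\|_p\le K_p\theta,\qquad\|\mathbb E[\xi_j\mid\mathcal F_{\tau_j}]\|_p\le K_p\theta^{3/2},\qquad\|\mathbf 1\{\tau_j<1\}D_j^4\|_p\le K_p\theta^2. \tag{11}$$

**Many bins.** The deterministic set $\mathcal J=\{j:t<(j+1)\theta\le t'\}$ has at most $d/\theta+1$ elements. Apply Burkholder's inequality to the conditionally centred $\xi_j$, and the triangle inequality to their conditional means. This gives
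$$\Big\|\sum_{\mathcal J}\xi_j\Big\|_8^2\le K(\theta^2|\mathcal J|+\theta^3|\mathcal J|^2)\le K\theta(d+\theta)(1+d+\theta). \tag{12}$$

**Sampling error.** Take $\theta=HT$. On $\{t'\le T\}$, the error in the lemma equals
$$\frac{12}{\sigma^2}\sum_{\mathcal J}(\hat D_j-D_j^2)+\sum_{\mathcal J}\xi_j+O(\Lambda\theta).$$
Given $A,B,H$ and the totals $m_j$, the $\hat D_j$ are independent. For $m_j\ge2$, the statistic $\hat D_j$ averages the pairwise products of $m_j$ independent signs of mean $D_j$. Its mean is $D_j^2$, and its variance is at most
$$\frac{4D_j^2}{m_j}+\frac4{m_j^2}\le2D_j^4+\frac6{m_j^2}.$$

Each $m_j$ is binomial with mean at least $1/(h\Lambda^2)$, so $\mathbb E[(m_j+1)^{-2}\mid A,B,H]\le2\Lambda^4h^2$. In particular, $m_j<2$ has conditional probability at most $8\Lambda^4h^2$. There are at most $1/h$ bins, so the squared bias from those with $m_j<2$ is at most $h^{-1}\sum_{\mathcal J}D_j^4\mathbf 1\{m_j<2\}$.

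Using $h\le\Lambda\theta$, the mean squared error given $A,B,H$ is at most $\Phi(HT)$, where
$$\Phi(\theta)=K\Big[\Big(\sum_{\mathcal J}\xi_j\Big)^2+\Lambda^4\sum_{\mathcal J}\mathbf 1\{\tau_j<1\}D_j^4+\Lambda^6\theta(d+\theta)\Big].$$
For deterministic $\theta$, (11) and (12) give $\|\Phi(\theta)\|_4\le K\theta(d+\theta)(1+d+\theta)$.

**Averaging the bandwidth.** By the law of $H$,
$$\mathcal E(t,t')\le\int_0^\infty\Phi(\theta)\,\mathbf 1\{hT\le\theta\le ehT\}\,\frac{d\theta}\theta .$$
Both $T$ and $1/T$ have all moments, so the indicator has $L^4$ norm at most $K\min(\theta/h,h/\theta)^5$. Minkowski's and Hölder's inequalities, with $h\le1$, give $\|\mathcal E(t,t')\|_2\le Kh(d+h)(1+d)$. ∎

## Appendix C. Proof of Lemma 8

By (4) and (10), the relevant configurations $\Pi$ have bounded conditional density with respect to a fixed finite measure. To bound the second moment of a function of $(\zeta,\Pi)$, we may therefore fix $\Pi$ and the past and work under Wiener measure.

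**The prior term.** For Lipschitz $Y$ we have $\delta(Yv_\psi)=Y\delta(v_\psi)-\partial_{v_\psi}Y$. The functions $\chi$ and $\chi\lambda_J$ are uniformly Lipschitz in the supremum norm. The fields $v_{\phi'}$ and $v_{\eta_J}$ are uniformly bounded on their support. Hence
$$\delta(v)=\chi\,\delta(v_{\phi'})-\sum_J\chi\lambda_J\,\delta(v_{\eta_J})+O(1).$$

For $\psi_0\in\{\phi',\eta_J\}$, define the linear map $\mathcal My=\gamma\psi_0\bar y$. Then
$$\delta(v_{\psi_0})=-\frac1{2\varepsilon}\int\psi_0'\langle\gamma,d\beta\rangle-\frac12\Big(\int\langle(\mathcal M\beta)',d\beta\rangle-\operatorname{tr}\mathcal M\Big).$$
On paths with $y(-L)=0$ and norm $\|y'\|_{L^2}$, linear interpolation is a contraction. Thus $\mathcal M$ has operator norm at most $K$ and rank at most $2k$. The last bracket is a centred Gaussian quadratic form, with variance at most $2\|\mathcal M\|_{\rm HS}^2\le Kk$.

Since $|\chi\lambda_J|\le K\min(1,\varepsilon\|\beta\|)$, the factor $1/\varepsilon$ cancels in every term involving $\eta_J$. It follows that
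$$\mathbb E_0(\delta(v)-S_0)^2\le Kk.$$

**The sample term.** Let $y(t)$ equal $\ell(v/z)$ at $u=n(t-t_0)$ inside the window, and zero outside. Since $\partial_vT=0$,
$$\partial_v\log q(t)=y(t)-\int yq .$$
The function $y$ is bounded, at most $2L^3+1$ of the points $t_0,\dots,t_n$ lie in the window, and $n\int|y|q\le K$. These points therefore contribute $O(1)$.

Given $\zeta$ and the labelled points, the $m$ remaining summands are independent and centred. Their sum has second moment at most
$$m\,\mathbb E_0\int y^2q\le\frac{Km}n\,\mathbb E_0\int_{-L}^L\ell(v/z)^2du .$$
In case (I) this is at most $Km/n$, as required.

In case (II), $\ell(\gamma)=0$, so
$$|\ell(v/z)|=\frac{\chi|\psi|}2\Big|\ell\Big(\gamma\,\frac{\bar z-z}z\Big)\Big|\le K\chi\varepsilon|\bar\beta-\beta|.$$
On each cell, $\beta-\bar\beta$ is a Brownian bridge with mean square at most $K/k$. The second moment is therefore at most $Km/(n^2k)$. With our choice of $k$,
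$$\mathbb E_0S_1^2\le K\Big(k+\frac m{n^2k}\Big)\le K\Big(1+\frac{\sqrt m}n\Big).\qquad∎$$
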